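\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lt}{\mathcal{L}}
\newcommand{\rt}{\mathcal{R}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}

\begin{document}

\title{Complexity of Tree Shares with Rational Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tree shares were designed to replace rational permissions in concurrent
separation logic, yet each tree share still has a rational value: the total
measure of its black leaves. We ask whether a solver can reason about shares
and their values together. We prove that satisfiability is decidable for
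Boolean combinations of linear constraints on values with arbitrary
first-order formulae over the Boolean operators and right multiplication by
constants. If quantified subformulae are replaced by a fixed finite set of
definable predicates, the problem is in $\EXPSPACE$, and one such predicate
makes it $\EXPSPACE$-complete. Allowing a single comparison of values under
universal quantifiers makes the first-order problem undecidable. Our main tool
is a result on tree automata: it is $\EXPSPACE$-complete to decide whether a
regular set of finite binary trees contains a tree with prescribed weighted
Kraft sums.
\end{abstract}

\section{Introduction}\label{sec:intro}

Program logics for concurrency record partial ownership of a resource by
attaching a permission to it. Boyland's permissions are rational
numbers~\cite{boyland}. The tree shares of Dockins \emph{et al.}~\cite{dockins}
are finite binary trees with black and white leaves. A rational says how much
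of a resource is owned, whereas a tree share says which part is owned, and the
latter is what the disjointness property of separation logic requires.

The two models are linked by a natural map. Give a leaf at depth $d$ the weight
$2^{-d}$, and let the \emph{value} $\mu(x)$ of a share $x$ be the total weight
of its black leaves. This map turns the sum and product of shares into the sum
and product of rationals. It lets us say that two threads receive equal
amounts, or that a thread holds a majority, and it interacts with disjointness:
\[
\mu(a)>\tfrac12\ \wedge\ \mu(b)>\tfrac12\ \Rightarrow\ a\sqcap b\neq\circ .
\]

Le, Hobor and Lin studied the structure $\C$ of tree shares with the Boolean
operators and right multiplication by constants. Its first-order theory is
decidable~\cite{lhl16} and nonelementary~\cite{lhl18}. Its language does not
mention values. We ask a question that, to our knowledge, has not been raised:
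\emph{how much arithmetic on values can be added to $\C$ while keeping it
decidable, and at what cost?}

\medskip
\textbf{Contributions.} Linear arithmetic can be added on the free variables,
and it brings with it the power of Petri net coverability.
\begin{itemize}
\item[\S\ref{sec:valued}] Satisfiability is decidable for Boolean combinations
of first-order $\C$-formulae and linear constraints on values. For every fixed
finite set of $\C$-definable predicates, the existential theory of $\C$ with
these predicates and with values is in $\EXPSPACE$.
\item[\S\ref{sec:grammar}] Both results reduce to the \emph{value problem}: does
a regular tree grammar with leaf weights in $\Z^k$ derive a finite binary tree
of a given value? We solve it in space $s^{O(k)}$ for grammars of size $s$.
This is the main technical result.
\item[\S\ref{sec:lower}] The value problem is $\EXPSPACE$-hard, and so is the
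existential theory with values and one definable predicate. If one equation
$\mu(a)=\mu(b)$ may occur under universal quantifiers in a first-order formula,
satisfiability is undecidable.
\end{itemize}
Background and earlier work are collected in \S\ref{sec:prelim}, and open
questions in \S\ref{sec:conclude}.

\section{Preliminaries}\label{sec:prelim}

We need two facts from integer programming (\S\ref{sub:lin}) and the definition
of tree shares (\S\ref{sub:shares}). Related work is in \S\ref{sub:prev}.

\subsection{Linear algebra preliminaries}\label{sub:lin}

We write $\|\cdot\|$ for the largest absolute value of an entry of a vector or
matrix, $\|\cdot\|_1$ for the sum of the absolute values, and $e_i$ for a unit
vector. Let $D$ be an integer matrix with $n$ columns whose subdeterminants are
at most $\Delta\ge1$ in absolute value. A \emph{circuit} of $D$ is a nonzero
vector in $\ker D$ with minimal support and coprime integer entries. Its support
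has one more element than the rank of the corresponding columns, and its entries
are bounded by $\Delta$ by Cramer's rule.

\begin{proposition}[\cite{rockafellar}]\label{prop:circuit}
Every $x\in\ker D$ is a positive combination of at most $n$ circuits that
conform to $x$: each of their nonzero entries has the same sign as the
corresponding entry of $x$.
\end{proposition}

\begin{proposition}[\cite{cook}]\label{prop:prox}
Suppose that $Dx^*\le b^*$ for a real vector $x^*$, and that $Dx\le b$ has an
integer solution. Then it has an integer solution with
$\|x-x^*\|\le n\Delta(\|b-b^*\|+1)$.
\end{proposition}
This combines the sensitivity and proximity theorems of~\cite{cook}, taken with
the zero objective function.

\subsection{Tree shares and their values}\label{sub:shares}

We identify a tree share in canonical form with the set of addresses of its
black leaves, and call these simply its \emph{leaves}. Thus $\T$ consists of the
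finite prefix-free subsets of $\{0,1\}^*$ that contain no two siblings $w0,w1$.
Examples are $\circ=\emptyset$, $\bullet=\{\epsilon\}$, $\lt=\{0\}$ and
$\rt=\{1\}$. A share stands for the set of infinite branches through its leaves.
The operators $\sqcup,\sqcap,\bar{\cdot}$ and the order $\sqsubseteq$ are union,
intersection, complement and inclusion of these sets, and $\oplus$ is disjoint
union. The product is $x\bowtie y=\{vw: v\in x,\ w\in y\}$. As in~\cite{lhl18},
$\C=\langle\T,\sqcup,\sqcap,\bar{\cdot},\bowtie_\tau\rangle$ has all shares as
constants and one operator $x\mapsto x\bowtie\tau$ for each constant $\tau$.

The value of a share is its Kraft sum
\[
\mu(x)=\sum_{w\in x}2^{-|w|}.
\]
The values are exactly the dyadic rationals in $[0,1]$, and only $\circ$ has
value $0$. A \emph{value constraint} has the form $\sum_i a_i\mu(t_i)\le b$,
where the $t_i$ are $\C$-terms and $a_i,b$ are integers in binary. A
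\emph{valued formula} is a Boolean combination of value constraints and
first-order $\C$-formulae. So $\mu$ is never in the scope of a quantifier.

A share is \emph{unary} if it has exactly one leaf. We identify it with that
leaf.

\begin{proposition}[{\cite[\S4]{lhl18}}]\label{prop:unary}
The set of unary shares is first-order definable in $\C$. On this set,
$\bowtie_\lt$ and $\bowtie_\rt$ append $0$ and $1$, and $\sqsupseteq$ is the
prefix order.
\end{proposition}

The leaves of $x$ are the $\sqsubseteq$-maximal unary shares below $x$, so
``$v$ is a leaf of $x$'' is definable. Hence so is the predicate
\[
x\rhd y\quad\text{iff}\quad y\sqsubseteq x\text{ and each leaf of $x$ is a
prefix of at most one leaf of $y$.}
\]
It says that $y$ arises from $x$ by replacing each leaf, independently, with
$\circ$ or with a unary tree.

\subsection{Previous results on trees with numerical constraints}\label{sub:prev}

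The closest results are the decidability of $\C$~\cite{lhl16}, which we extend,
and the decidability of logics with \emph{cardinality} constraints. For Boolean
operators alone, such constraints can be handled by counting in Venn
regions~\cite{bapa}. Klaedtke and Rue\ss~\cite{klaedtke} allow them on the
outermost existential variables of monadic second-order formulae, and Herrmann
\emph{et al.}~\cite{herrmann} extend this to a richer logic on infinite trees.
Our valued formulae have the same shape as those of~\cite{klaedtke}. The
cardinality results rest on Parikh's theorem, which does not apply when a leaf
is weighted by its depth. In fact, the values of a definable relation need not
even be recognisable by a finite automaton reading binary expansions
(\S\ref{sub:hard}).

For the measure of sets of branches, emptiness is decidable for certain tree
automata with qualitative conditions such as ``probability one''~\cite{zero},
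while monadic second-order logic with a path-measure quantifier is
undecidable~\cite{berthon}. The value problem can also be read as a
multi-objective problem for Markov decision processes with fair coins. There,
randomised strategies are described by linear flow equations~\cite{ekvy}, which
we borrow, and achievability by pure stationary strategies is
$\mathsf{NP}$-complete~\cite{delgrange}. A finite tree corresponds to a pure
strategy with no prescribed bound on its memory or horizon, so neither result
applies.

Two classical ideas enter our proof. One is the last-exit construction of Euler
tours~\cite{best}. The other is Rackoff's induction for
coverability~\cite{rackoff}. We run it over directions in the space of values
rather than over counters, because a formula gives rise to exponentially many
counters.

\section{Complexity of valued structure $\langle\C,\mu\rangle$}\label{sec:valued}

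\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Satisfiability of valued formulae is decidable.
\item Fix a finite set $\Pi$ of relations that are first-order definable in
$\C$. The existential theory of $\C$ with the predicates in $\Pi$ and with value
constraints is in $\EXPSPACE$.
\end{enumerate}
\end{theorem}

The first problem is nonelementary, since it contains the theory of
$\C$~\cite{lhl18}. We reduce both problems to one about grammars.

A \emph{grammar} has a finite set $Q$ of states and a finite set $R$ of rules.
Each rule has a \emph{head} $q\in Q$, and is either a \emph{binary rule}
$q\to q'q''$ with \emph{children} $q',q''\in Q$, or a \emph{leaf rule}. Distinct
rules may have the same head and children. The columns of a matrix
$A\in\Z^{k\times R}$, $k\ge1$, are the \emph{weights} of the rules, and binary
rules have weight zero. A \emph{tree} of the grammar is a finite derivation
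tree. Its nodes are labelled by rules, and the \emph{state} of a node is the
head of its rule. The \emph{value} of a tree is the sum, over its leaves, of
$2^{-\text{depth}}$ times the weight.

The \emph{value problem} asks, given a grammar, a state $q_{\mathrm{in}}$ and
$c_{\mathrm{in}}\in\Z^k$, whether some tree with root state $q_{\mathrm{in}}$
has value $c_{\mathrm{in}}$. We may assume $\|c_{\mathrm{in}}\|\le\|A\|$, as the
answer is negative otherwise. Put
$s=|Q|+|R|+k+\lceil\log_2(\|A\|+1)\rceil$.

\begin{theorem}\label{thm:value}
The value problem is decidable in space $s^{O(k)}$. In particular it is in
$\EXPSPACE$, and in $\mathsf{PSPACE}$ for fixed $k$.
\end{theorem}

An \emph{overlay} of $(x_1,\dots,x_n)\in\T^n$ is a finite full binary tree with
leaf labels in $\{\circ,\bullet\}^n$ whose $i$th component has canonical form
$x_i$. A relation is \emph{regular} if a tree automaton accepts exactly the
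overlays of its tuples. The next lemma is essentially the tree-automatic
encoding of~\cite{lhl16}. We include a proof for our coding.

\begin{lemma}\label{lm:regular}
Every relation that is first-order definable in $\C$ is effectively regular.
\end{lemma}
\begin{proof}
If $\tau$ has immediate subtrees $\tau_0,\tau_1$, then
$x\bowtie\tau=((x\bowtie\lt)\bowtie\tau_0)\sqcup((x\bowtie\rt)\bowtie\tau_1)$.
Also $\tau=\bullet\bowtie\tau$. So linearly many fresh variables reduce all
atoms to the forms
\[
x=y,\quad x=\bullet,\quad x\sqcup y=z,\quad \bar x=y,\quad
y=x\bowtie\lt,\quad y=x\bowtie\rt .
\]
The first four are checked leaf by leaf. For $y=x\bowtie\lt$, a bottom-up
automaton records whether each of the two current subtrees has canonical form
$\circ$, $\bullet$, $\lt$ or none of these, and whether they satisfy the
equation. If $x=\circ$ the equation means $y=\circ$, and if $x=\bullet$ it means
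$y=\lt$. Otherwise it holds iff it holds at both children. The case of $\rt$ is
symmetric.

Boolean connectives are handled by product and complement. For $\exists x$,
note that a witness may need a deeper overlay. So we erase the component of $x$,
and allow at a leaf labelled $a$ every state that is reachable on some tree all
of whose leaf labels project to $a$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
By trying all truth assignments, it suffices to treat a conjunction of a
$\C$-formula with strict and non-strict value constraints. We name their terms
by variables. Replace $\sum_ia_i\mu(x_i)\le b$ with
$\sum_ia_i\mu(x_i)+2^e\mu(x)=b$, where $x$ is fresh and $e$ is least with
$2^e\ge1+|b|+\sum_i|a_i|$. For a strict constraint add $x\ne\circ$. This
preserves satisfiability because the slack is dyadic. We are left with a
$\C$-formula $\Phi(x_1,\dots,x_n)$ and equations $\sum_ia_{ji}\mu(x_i)=b_j$ for
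$1\le j\le k$.

Read the automaton for $\Phi$ as a grammar. Give a leaf transition with label
$(c_1,\dots,c_n)$ the weight whose $j$th entry is $\sum_{i:c_i=\bullet}a_{ji}$.
Splitting a leaf into two equal leaves preserves $\mu$, so the value of a run is
the vector of left-hand sides. Applying Theorem~\ref{thm:value} to each
accepting state proves claim~1.

For claim~2, let the input have length $L$. After naming all subterms as in
Lemma~\ref{lm:regular}, $\Phi$ is a conjunction of $O(L)$ literals in $O(L)$
variables, over a fixed finite list of regular relations. The product of their
automata gives $s=2^{O(L)}$. As $k\le L$, the space used is $2^{O(L^2)}$. \qed

\section{Complexity of the value problem}\label{sec:grammar}

Fix a grammar. A number, vector or matrix is \emph{small} if its entries are
bounded by $2^{s^{O(1)}}$, with an absolute constant in the exponent. A small
integer matrix of dimensions $s^{O(1)}$ has small subdeterminants.

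\paragraph{Flows.}
Define linear maps $\hd,\ch:\Real^R\to\Real^Q$ as follows. For a rule $r$ with
head $q$, let $\hd\,e_r=e_q$. Let $\ch\,e_r=e_{q'}+e_{q''}$ if $r$ has children
$q',q''$, and $\ch\,e_r=0$ if $r$ is a leaf rule. Put $N=\hd-\frac12\ch$.

A \emph{flow} is a vector $y\ge0$ whose \emph{source} $Ny$ is nonnegative. It is
\emph{integral} if $y$ and $Ny$ are integer vectors. Its set of states
$\st(y)=\supp(\hd\,y)$ contains all children of rules in $\supp(y)$. The flow is
\emph{over} $S$ if $\st(y)\subseteq S$. It is \emph{productive} if each of its
states is the root state of a tree that uses only rules in $\supp(y)$. The
columns of $N$ sum to $1$ at leaf rules and to $0$ at binary rules, so every
flow satisfies
\begin{equation}\label{eq:leaf}
\|Ny\|_1=\sum_{r\text{ leaf rule}}y_r,
\qquad\text{and hence}\qquad \|Ay\|\le\|A\|\,\|Ny\|_1 .
\end{equation}

A \emph{forest} $f$ is a finite multiset of trees, and $|f|$ is their number.
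Let $y(f)$ be the sum of $2^{-d}e_r$ over all nodes, where $d$ is the depth and
$r$ the rule of the node. Then $y(f)$ is a flow, $Ny(f)$ counts the roots by
state, and $Ay(f)$ is the total value. We call such flows \emph{realisable}.
Let $f^d$ be the forest of subtrees rooted at depth $d$. If $m\in\Nat^R$ counts
the rules at the roots, then $y(f)=m+\frac12y(f^1)$.

\paragraph{Configurations.}
A \emph{configuration} is a pair $(S,w)$ with $S\subseteq Q$ and
$w=(n,c)\in\Nat^Q\times\Z^k$. For the induction we must solve configurations up
to an error in given directions. A \emph{modulus} is a matrix $\Lambda$ with
linearly independent columns, each of the form $A\delta$ for a circuit $\delta$
of $2N$. So $\Lambda$ is small and has at most $k$ columns. Write
$[y,\xi]=(Ny,Ay+\Lambda\xi)$ and $[y]=(Ny,Ay)$.

A \emph{solution} of $(S,w)$ modulo $\Lambda$, of \emph{precision} $h\in\Nat$,
is a pair $(y,\xi)$ such that
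\[
y\text{ is realisable},\quad \st(y)=S,\quad [y,\xi]=w,\quad
2^hy\text{ and }2^h\xi\text{ are integer vectors.}
\]
The value problem asks whether
$(S,(e_{q_{\mathrm{in}}},c_{\mathrm{in}}))$ has a solution for some $S$, modulo
the empty matrix.

Let $(y(f),\xi)$ be a solution of $(S,(n,c))$ of precision $h\ge1$, with root
rules $m$. Then $(y(f^1),2\xi)$ is a solution of precision $h-1$ of
\begin{equation}\label{eq:succ}
\bigl(S',(\ch\,m,\ 2(c-Am))\bigr),\qquad\text{where }\hd\,m=n\text{ and }
S=S'\cup\supp(n),
\end{equation}
with $S'=\st(y(f^1))$. We call any configuration of the form~\eqref{eq:succ} a
\emph{successor} of $(S,(n,c))$. Conversely, a solution of a successor of
precision $h'$ can be attached below the rules $m$. This gives a solution of
$(S,(n,c))$ of precision $h'+1$.

\medskip
Theorem~\ref{thm:value} follows from three lemmas.

\begin{lemma}[Pumping]\label{lm:pump}
\begin{enumerate}
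\item An integral flow is realisable iff it is productive.
\item If $y$ is realisable and $z$ is an integral flow over $\st(y)$, then $y+z$
is realisable.
\end{enumerate}
\end{lemma}

\begin{lemma}[Thinning]\label{lm:thin}
There is a small $K_1$ with the following property. If $y$ is realisable and
$2^hy\in\Z^R$, then $y=y'+z$, where $z$ is an integral flow, $y'$ is realisable,
$\st(y')=\st(y)$ and $\|Ny'\|_1\le K_1(h+1)$.
\end{lemma}

\begin{lemma}[Precision]\label{lm:prec}
There is $H_0\le2^{s^{k+O(1)}}$ such that every configuration that is solvable
modulo the empty matrix has a solution of precision $H_0$.
\end{lemma}

\begin{example}
Take a rule $r:q\to q\,o$, a leaf rule of weight $1$ for $q$, and a leaf rule
$r'$ of weight $0$ for $o$. The trees with root state $q$ have the values
$2^{-d}$, like the unary shares. Flows with source $e_q$ attain every value in
$[0,1]$, so the flow equations alone are too weak. The integral flow
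$z=2e_r+e_{r'}$ has source $e_q$ and value $0$. It describes an infinite tree
and is not realisable. Still, it can be added to any forest that uses both
states. The result has one more tree and the same value, as in
$2^{-d}=2^{-d-1}+2^{-d-1}$.
\end{example}

\begin{algorithm}[t]
\caption{Deciding the value problem nondeterministically}\label{al:value}
\begin{algorithmic}[1]
\State guess $S\subseteq Q$ and let $w\gets(e_{q_{\mathrm{in}}},c_{\mathrm{in}})$
\Loop
\State guess an integral flow $z$ over $S$ with $w-[z]\in\Nat^Q\times\Z^k$
\State $w\gets w-[z]$
\State \textbf{either} guess a productive integral $y$ with $\st(y)=S$, $[y]=w$,
and \textbf{accept}
\State \textbf{or} replace $(S,w)$ with a successor
\EndLoop
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Proof of Theorem~\ref{thm:value}.}
Consider Alg.~\ref{al:value}. Reading an accepting run backwards,
Lemma~\ref{lm:pump} shows that each of its configurations is solvable. So the
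algorithm is sound.

Conversely, a positive instance has a solution of precision $H_0$. In each round
take $z$ from Lemma~\ref{lm:thin}. If the precision is $0$, the remaining flow
is integral and productive, and we accept. Otherwise we move to a successor with
a solution of smaller precision. Throughout this run
$\|n\|_1\le2K_1(H_0+1)$, and $\|c\|\le\|A\|\|n\|_1$ by~\eqref{eq:leaf}. A guessed
flow $z$ matters only through its support and $[z]$, and likewise for $y$. By
Prop.~\ref{prop:prox} with $x^*=0$ and $b^*=0$, we can keep these and bound the
entries by a small multiple of $H_0$. So the run uses space $s^{k+O(1)}$, and
Savitch's theorem completes the proof. \qed

\subsection{Pumping and thinning forests}

Both parts of Lemma~\ref{lm:pump} come from one greedy construction.

\begin{lemma}\label{lm:exit}
Let $y$ be a flow with an integer source. Suppose that each $q\in\st(y)$ is the
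head of a designated \emph{exit rule} in $\supp(y)$, that the graph joining each
state to the children of its exit rule is acyclic, and that $y_r\in\Z$ for all
other rules $r$. Then $y$ is realisable.
\end{lemma}
\begin{proof}
Start with the roots $Ny$ and assign rules to the nodes one at a time, level by
level. Each rule $r$ has an initial budget $y_r$, and using it at depth $d$
costs $2^{-d}$. A node with state $q$ takes a non-exit rule for $q$ with
positive budget if there is one. Otherwise it takes the exit rule.

Let $y^d$ be the budgets before level $d$, and let $n^d$ count the nodes of that
level by state. By induction $Ny^d=2^{-d}n^d$. No budget becomes negative during
level $d$. Indeed, the non-exit budgets are multiples of $2^{-d}$, and the total
budget at $q$ is $(\hd\,y^d)_q\ge2^{-d}n^d_q$. So $y^d$ decreases to a limit
$y^\infty\ge0$. Since $2^{-d}\|n^d\|_1=\|y^d-y^{d+1}\|_1\to0$, we have
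$Ny^\infty=0$. By~\eqref{eq:leaf}, the flow $y^\infty$ vanishes on leaf rules.

Suppose $q\in\st(y^\infty)$. Then $y^\infty$ is positive on the exit rule of
$q$, because if it is positive on another rule for $q$, the exit rule was never
used. The children of the exit rule again lie in $\st(y^\infty)$. By acyclicity
we reach a leaf rule on which $y^\infty$ is positive, a contradiction.

Hence $y^\infty=0$, and every exit rule is used at some level. After the last of
these levels all non-exit budgets are zero. By acyclicity the construction then
stops, and the resulting forest has flow $y$. \qed
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lm:pump}.}
A realisable flow is productive. For a productive integral flow, take as the
exit rule of $q$ the root rule of a tree of least height with root state $q$ and
rules in the support. Lemma~\ref{lm:exit} gives claim~1.

For claim~2, let $y=y(f)$. Form a new grammar whose states are the nodes of $f$.
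The exit rule of a node leads to its children in $f$, and has budget
$2^{-\text{depth}}$. For each $q\in\st(z)$ choose a node $\nu_q$ with state $q$.
For each $r\in\supp(z)$ add a new rule with budget $z_r$, obtained from $r$ by
replacing each state $q$ with $\nu_q$. These budgets are a sum of two flows with
integer sources, and Lemma~\ref{lm:exit} applies. In the resulting forest,
replace each rule with the original rule it came from. \qed

\medskip
Call $b$ a \emph{basic flow} if $(b,Nb)$ is a nonnegative circuit of the matrix
$(2N\mid-2I)$. Basic flows are small and integral, and there are at most $2^s$
of them. The columns in the support of $(b,Nb)$ vanish outside the rows
$\st(b)$, so this support has at most $|\st(b)|+1$ elements. At least $|\st(b)|$
of them are rules. Therefore \emph{the source of a basic flow is supported on at
most one state}.

By Prop.~\ref{prop:circuit}, every flow is a positive combination
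$\sum_i\lambda_ib_i$ of at most $s$ basic flows. Taking
$a_i=\lceil\lambda_i\rceil-1$, we can write every integral flow as
\begin{equation}\label{eq:basic}
z_0+\sum_{i\ge1}a_ib_i,\qquad a_i\in\Nat,\quad Nb_i=p_ie_{q_i},\quad p_i\in\Nat,
\end{equation}
where $z_0$ is a small integral flow with the same support as the given flow.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lm:thin}.}
We use induction on $h$. If $h=0$, decompose $y$ as in~\eqref{eq:basic} and take
$y'=z_0$. It is realisable by Lemma~\ref{lm:pump}.1.

Let $h>0$ and $y=y(f)=m+\frac12y(f^1)$. Apply the induction hypothesis to
$y(f^1)$, decompose the integral part as in~\eqref{eq:basic}, and pump $z_0$ into
the realisable part. This gives $y(f^1)=y(g)+\sum_ia_ib_i$, where the forest $g$
has the same states as $f^1$ and $|g|\le K_1h+\|Nz_0\|_1$. Comparing sources, we
can colour the children of the roots of $f$ so that those of colour $0$ match the
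roots of $g$, and $a_ip_i$ children, all with state $q_i$, have colour $i$.

Classify the roots of $f$ that have no child of colour $0$ by their rule and the
colours of their children. There are at most $s^3$ classes. Let
$P=2\prod_{p_i>0}p_i$, which is small. From each nonempty class delete a multiple
of $P$ roots, leaving between $1$ and $P$. Let $m'$ count the deleted rules. The
deleted roots have $2a'_ip_i$ children of colour $i$, for integers $a_i'$ with
$0\le2a'_i\le a_i$ (take $a'_i=0$ if $p_i=0$). Then $z=m'+\sum_ia'_ib_i$ is an
integral flow with source $\hd\,m'$, and
\[
y-z=(m-m')+\tfrac12\Bigl(y(g)+\sum_i(a_i-2a'_i)b_i\Bigr).
\]
The flow in the large brackets is realisable by pumping, and its source is
$\ch(m-m')$. So $y'=y-z$ is realisable. It has the same states as $y$, and at
most $|g|+s^3P$ roots. It suffices that $K_1$ bound $\|Nz_0\|_1+s^3P$. \qed

\subsection{Bounding the precision}

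A tree is \emph{recurrent} if its root state occurs again at some depth between
$1$ and $|Q|$. The next lemma says that a solution with many recurrent trees has
roots to spare. We prove it in \S\ref{sub:key}.

\begin{lemma}\label{lm:key}
There is a small $K_2$ with the following property. Let $\Lambda$ be a modulus
with $j$ columns. Let $H\ge s$ be an integer such that, for every modulus with
$j+1$ columns, every solvable configuration has a solution of precision $H$.
Suppose that $(S,w)$ has a solution $(y(f),\xi)$ of precision $h$ modulo
$\Lambda$, and that $f$ has at least $K_2H$ recurrent trees. Then there is an
integral flow $u$ over $S$, with $Nu\neq0$, such that $(S,w-[u])$ has a solution
of precision $h$ modulo $\Lambda$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lm:prec}.}
By downward induction on $j$ we find a precision $H_j\ge s$ that suffices for all
moduli with $j$ columns. There is no modulus with $k+1$ columns, so let
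$H_{k+1}=s$. Fix $\Lambda$ with $j$ columns, put $B=K_2H_{j+1}$, and let
$\pr(S,w)$ be the least precision of a solution modulo $\Lambda$.

By pumping, $\pr(S,w)\le\pr(S,w-[z])$ for each integral flow $z$ over $S$ such
that $(S,w-[z])$ is solvable. Call a solvable configuration \emph{reduced} if
equality never holds with $Nz\ne0$. Every solvable configuration can be reduced
by subtracting an integral flow over $S$, without changing $\pr$. By
Lemma~\ref{lm:key}, a forest that solves a reduced configuration with the least
precision has fewer than $B$ recurrent trees.

Let $\pr(S,w)=h$. A configuration with $\pr\ge1$ has a successor whose $\pr$ is
smaller by exactly one. Reducing and taking such successors in turn, we get
reduced configurations $(S_d,(n_d,c_d))$ with $\pr=h-d$, for $0\le d\le h$. We
claim that
\begin{equation}\label{eq:narrow}
\|n_d\|_1\le2^{|Q|}|Q|(B+1)\qquad\text{for }d\ge|Q|.
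\end{equation}

Take a forest $f_d$ that solves the $d$th configuration with precision $h-d$.
From it build forests $f_{d-1},\dots,f_{d-|Q|}$ that solve the preceding
configurations with the least precision. At each step, pump the subtracted flow
back in and attach the root rules. We apply the pumping to at most $|Q|$ trees
that together contain all the states, and leave the other trees untouched.

Mark all trees of $f_d$. Mark a tree of $f_{e-1}$ if one of its immediate
subtrees is an untouched marked tree of $f_e$. If $f_e$ has $a$ marked trees,
then $f_{e-1}$ has at least $(a-|Q|)/2$. So $f_{d-|Q|}$ has at least
$2^{-|Q|}|f_d|-|Q|$ marked trees. Each contains a path of $|Q|+1$ nodes, which
are roots of trees of $f_{d-|Q|},\dots,f_d$ in this order. A state repeats on
this path, giving a recurrent tree of one of $f_{d-|Q|},\dots,f_{d-1}$. Different
marked trees give different members of these forests. Hence
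$2^{-|Q|}|f_d|-|Q|\le|Q|B$, which is~\eqref{eq:narrow}.

Now $\pr(S,(n,c))$ depends on $c$ only modulo $\Lambda\Z^j$. By~\eqref{eq:leaf},
$c_d$ is congruent to an integer vector of norm at most
$\|A\|\|n_d\|_1+k\|\Lambda\|$. The configurations with $|Q|\le d\le h$ have
different values of $\pr$, so they are pairwise incongruent. Counting them gives
$h\le(K_3H_{j+1})^s$ for a small integer $K_3$. Taking this bound as $H_j$
yields $\log_2H_0\le s^{k+O(1)}$. \qed

\subsection{Removing recurrent trees}\label{sub:key}

The idea for Lemma~\ref{lm:key} is to let many recurrent trees wait in a loop.
The difference between their value and the value of waiting forever doubles at
each level. Either the solution is nearly finished before this difference
becomes large, or it becomes large in some direction. In the second case we may
ignore that direction, because the waiting trees can correct the error
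afterwards.

\paragraph{Types.}
A recurrent tree $t$ has a path from the root with states $q_0,\dots,q_\ell=q_0$
and rules $r_0,\dots,r_{\ell-1}$, where $1\le\ell\le|Q|$. The children of $r_i$
are $q_{i+1}$ and a side state $q'_i$. Let $t_i$ be the side subtree, and
decompose $y(t_i)$ into at most $s$ basic flows. One term supplies at least $1/s$
of the source. So $y(t_i)\ge\sigma_i/s$, where $\sigma_i$ is a basic flow scaled
to have source $e_{q'_i}$. Make one such choice for each recurrent tree, and call
the sequence $(r_i,\sigma_i)_{i<\ell}$ its \emph{type}. The number of types is
small.

Fix a type, read indices modulo $\ell$, and put
\[
u_i=p\sum_{d\ge0}2^{-d}\bigl(e_{r_{i+d}}+\tfrac12\sigma_{i+d}\bigr).
\]
Here $p$ is a small positive integer that makes all $u_i$ and $p\sigma_i$ integer
vectors. The $u_i$ are small integral flows with a common support, and
\begin{equation}\label{eq:loop}
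Nu_i=pe_{q_i},\qquad u_i=pe_{r_i}+\tfrac12(p\sigma_i+u_{i+1}).
\end{equation}
Write $u=u_0$. The first $\ell$ terms of its series make up a fraction
$1-2^{-\ell}\ge\frac12$ of the sum. Hence, for every tree $t$ of this type,
\begin{equation}\label{eq:dom}
y(t)-\frac{u}{2ps}\quad\text{is a flow.}
\end{equation}

\begin{lemma}[Waiting]\label{lm:wait}
Let $f$ be a forest, $J,d\in\Nat$ and $N\eta=0$. Suppose that
$y(f^d)+Ju_{i+d}+2^d\eta$ is realisable, with a set of states
$S'\supseteq\st(u)$. Then $y(f)+Ju_i+\eta$ is realisable. Its states are those
of $S'$ together with those occurring in $f$ at depths less than $d$.
\end{lemma}
\begin{proof}
It suffices to treat $d=1$ and iterate. Pump the given flow by $Jp\sigma_i$. The
roots of the resulting forest match those of $f^1$, together with $Jp$ copies of
each of $q_{i+1}$ and $q'_i$. Attach them below the roots of $f$ and below $Jp$
new roots labelled $r_i$. By~\eqref{eq:loop} the new forest has the required
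flow. \qed
\end{proof}

\begin{lemma}[Correction]\label{lm:correct}
Let $\delta\in\Z^R$ satisfy $N\delta=0$ and be nonnegative outside $\supp(u)$.
Let $\kappa>\|\delta\|$ be an integer, and let $y$ be realisable with
$\st(y)\supseteq U=\st(\kappa u+\delta)$. Suppose that $\lambda\ge2$,
$2^h\lambda\in\Z$, and $J\ge\kappa(\lambda+2h)$ is an integer. Then, for each
$i$, the flow $y+Ju_i+\lambda\delta$ is realisable and has states $\st(y)$.
\end{lemma}
\begin{proof}
The vector $Ju_i+\lambda\delta$ is a flow with states $U$, which gives the claim
about states. For realisability we use induction on $h$. If $h=0$, this flow is
integral and we pump it into $y$.

Let $h>0$ and $a=\lfloor\lambda\rfloor-1\ge1$. By pumping,
$y+a(\kappa u_i+\delta)=y(f)$ for a forest $f$. Every state of $U$ is a child of
a rule in $\supp(\kappa u_i+\delta)$. For $q_i$ this rule is $r_{i-1}$, and at
the other states the source is zero. So all of $U$ occurs in $f^1$.

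Put $\lambda'=2(\lambda-a)\in[2,4)$ and $J'=J-a\kappa$. Then
$2^{h-1}\lambda'\in\Z$ and
$J'\ge\kappa(\lambda'/2+2h)\ge\kappa(\lambda'+2(h-1))$. By induction,
$y(f^1)+J'u_{i+1}+\lambda'\delta$ is realisable. By Lemma~\ref{lm:wait}, so is
$y(f)+J'u_i+(\lambda-a)\delta=y+Ju_i+\lambda\delta$. \qed
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lm:key}.}
Let $K\ge2$ be a small integer that exceeds the entries of all circuits of $2N$
and is large enough for~\eqref{eq:lambda} and~\eqref{eq:near} below. The factors
in those two estimates depend only on $s$. Put
\[
M=2K^2H,\qquad J_1=7K^4H,\qquad J=2sJ_1 .
\]
For a suitable small $K_2$, the forest $f$ contains $Jp$ trees of a single type,
where $p$ and $u$ belong to that type. Let $g$ consist of these trees and $f_0$
of the others. By~\eqref{eq:dom}, $y(g)-J_1u$ is a flow. In particular $u$ is
over $S$. Put $\eta=y(g)-Ju$. Then $N\eta=0$, the support of $\eta$ lies in that
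of $y(g)$, and $\eta$ is nonnegative outside $\supp(u)$.

\smallskip
\emph{Step 1: waiting until level $T$.}
Let $V$ be the real column space of $\Lambda$, and $\rho$ the distance from
$A\eta$ to $V$ in the norm $\|\cdot\|$. Let $T\ge0$ be the least multiple of
$\ell$ such that $T\ge h-H$ or $2^T\rho\ge M$. Since $\ell\le H$, we have
$T\le h$. There are two cases:
\[
\text{(I)}\ \ T\ge h-H;\qquad\qquad
\text{(II)}\ \ T<h-H\ \text{ and }\ 2^T\rho\ge M .
\]
The forest consisting of $f_0^T$ and $2^T$ copies of $g$ has flow
$\hat y=y(f_0^T)+2^Ty(g)$. Put
\[
S'=\st(\hat y),\qquad\hat w=[\hat y,2^T\xi],\qquad
w_T=[\,y(f_0^T)+Ju+2^T\eta,\ 2^T\xi\,].
\]
The vector $2^Ty(f)-\hat y$ has integer entries, since it is $2^T$ times the
contribution of the nodes of $f_0$ at depths less than $T$. So $\hat w$ is an
integer vector, and $(\hat y,2^T\xi)$ solves $(S',\hat w)$ with precision $h-T$.
The vector $w_T=\hat w-(2^T-1)J[u]$ also has integer entries.

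It suffices to find a solution $(y^\circ,\xi^\circ)$ of $(S',w_T-[u])$ of
precision $h-T$ modulo $\Lambda$. Indeed, define $\eta^\circ$ by
$y^\circ=y(f_0^T)+(J-1)u+2^T\eta^\circ$. Then $N\eta^\circ=0$ and
$A\eta^\circ+2^{-T}\Lambda\xi^\circ=A\eta+\Lambda\xi$. By Lemma~\ref{lm:wait},
\[
\bigl(y(f_0)+(J-1)u+\eta^\circ,\ 2^{-T}\xi^\circ\bigr)
\]
is a solution of $(S,w-[u])$. Its flow differs from $2^{-T}y^\circ$ by a vector
in $2^{-T}\Z^R$, so it has precision $h$.

\smallskip
\emph{Step 2: a real decomposition of $w_T$.}
We can write
\[
y(f_0^T)+Ju+2^T\eta=z_1+J_1u+\theta\eta
\]
with $z_1$ a flow over $S'$, as follows. If $T>0$, take $\theta=2^T$ and
$z_1=y(f_0^T)+(J-J_1)u$. If $T=0$, take $\theta=1$ when $\rho\le M$ and
$\theta=M/\rho$ otherwise, and let
\[
z_1=y(f_0)+\theta(J-J_1)u+(1-\theta)(y(g)-J_1u).
\]
By the choice of $T$ we always have $\theta\rho\le2^\ell M$. In case~(II) we also
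have $\theta\rho\ge M$.

Decompose $\theta\eta$ into conforming circuits of $2N$, apply $A$, and use
Carath\'eodory's theorem in $\Real^k/V$. This gives
$\theta A\eta\in\sum_i\lambda_iA\delta_i+V$, where
$\lambda_1\ge\lambda_2\ge\dots>0$, the $\delta_i$ are circuits conforming to
$\eta$, and the $A\delta_i$ are linearly independent modulo $V$. Cramer's rule,
applied to a vector of norm $\theta\rho$ in $\theta A\eta+V$, bounds each
$\lambda_i$ by a small multiple of $\theta\rho$. Also
$\theta\rho\le\sum_i\lambda_i\|A\delta_i\|$. Hence
\begin{equation}\label{eq:lambda}
\sum_i\lambda_i\le KM=2K^3H,\qquad\text{and in case (II)}\quad
\lambda_1\ge M/K=2KH .
\end{equation}

Let $\Lambda'=\Lambda$ in case~(I). In case~(II) let $\Lambda'$ be the modulus
obtained by appending the column $A\delta_1$. Each $Ku+\delta_i$ is a flow over
$S'$. Add $\lambda_i(Ku+\delta_i)$ to $z_1$ for every $i$, except for $i=1$ in
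case~(II), and lower the coefficient of $u$ to compensate. This shows that the
linear system
\begin{equation}\label{eq:system}
z\text{ is a flow over }S',\qquad [z]+a[u]+(0,\Lambda'\zeta)=b,
\end{equation}
in the unknowns $z,a,\zeta$, has a real solution $(z^*,a^*,\zeta^*)$ for $b=w_T$.
It satisfies $a^*\ge J_1-2K^4H=5K^4H$. In case~(II) the last entry of $\zeta^*$
is $\lambda_1$.

\smallskip
\emph{Step 3: an integer decomposition of $w_T$.}
Let $h'=\min(H,h-T)$. Modulo $\Lambda'$, the configuration $(S',\hat w)$ has a
solution of precision $h'$. In case~(I) this is the solution from Step~1. In
case~(II) that solution, with a zero appended, shows solvability modulo
$\Lambda'$, and the hypothesis on $H$ applies.

Apply Lemma~\ref{lm:thin} to the flow of this solution, obtaining a realisable
$y'$ with $\st(y')=S'$ and $\|Ny'\|_1\le K_1(H+1)$. Let $\xi'$ be the entrywise
fractional part of its coefficient vector. Both $2^{h'}y'$ and $2^{h'}\xi'$ are
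integer vectors. Put $w'=(Ny',Ay'+\Lambda'\xi')$. Then
$\hat w-w'=[z]+(0,\Lambda'\zeta)$ for an integral flow $z$ over $S'$ and an
integer vector $\zeta$. So $w'$ is an integer vector, and~\eqref{eq:system} has
an integer solution for $b=w_T-w'$, with $a=-(2^T-1)J$.

By~\eqref{eq:leaf}, $\|w'\|$ is at most a small multiple of $H$. After doubling
the rows that involve $N$, the matrix of~\eqref{eq:system} is a small integer
matrix. So Prop.~\ref{prop:prox} gives an integer solution $(z,a,\zeta)$ for
$b=w_T-w'$ with
\begin{equation}\label{eq:near}
\|(z,a,\zeta)-(z^*,a^*,\zeta^*)\|\le KH .
\end{equation}
In particular $a-1\ge5K^4H-KH-1\ge4K^4H$. The equations force $Nz$ to be an
integer vector. So $y'+z$ is realisable by pumping, and has states $S'$.

\smallskip
\emph{Step 4: correcting the error.}
In case~(I), take $y^\circ=y'+z+(a-1)u$ and $\xi^\circ=\xi'+\zeta$. The flow
$y^\circ$ is realisable by pumping.

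In case~(II), write $\xi'+\zeta=(\xi^\circ,\lambda)$, where $\lambda$ is the last
entry. Then $2^H\lambda\in\Z$. By~\eqref{eq:lambda} and~\eqref{eq:near},
\[
2\le KH\le\lambda\le2K^3H+KH+1\le3K^3H .
\]
Hence $K(\lambda+2H)\le4K^4H\le a-1$. Lemma~\ref{lm:correct}, with $\kappa=K$,
shows that $y^\circ=y'+z+(a-1)u+\lambda\delta_1$ is realisable.

In both cases $\st(y^\circ)=S'$ and $[y^\circ,\xi^\circ]=w_T-[u]$, and the
precision is $h'\le h-T$. This is what Step~1 required. \qed

\section{Lower bounds and the limit of decidability}\label{sec:lower}

We show that exponential space is needed (\S\ref{sub:hard}), and that the
restriction on the position of $\mu$ cannot be dropped (\S\ref{sub:undec}).

\subsection{Complexity of existential formulae with $\rhd$}\label{sub:hard}

\begin{theorem}\label{thm:hard}
The value problem, and the existential theory of $\C$ with the predicate $\rhd$
and value constraints, are both $\EXPSPACE$-complete under polynomial-time
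reductions.
\end{theorem}

The upper bounds are Theorems~\ref{thm:value} and~\ref{thm:main}.2. For the lower
bounds we use coverability in the following form.

\begin{proposition}[\cite{lipton,esparza}]\label{prop:lipton}
Consider finite automata with counters over $\Nat$, in which each transition
increments or decrements one counter and there are no zero tests. It is
$\EXPSPACE$-hard to decide whether a state $p_{\mathrm{fin}}$ is reachable from a
state $p_{\mathrm{in}}$ with all counters initially zero.
\end{proposition}

Depth will play the role of time. An increment creates a leaf, and a decrement
uses up a leaf by shrinking it to the current depth. We must check that carries
in the addition of values cannot pay for extra decrements.

\begin{lemma}\label{lm:counter}
For disjoint $I,D\subseteq\{1,\dots,n\}$ the following are equivalent.
\begin{enumerate}
\item $|D\cap[1,t]|\le|I\cap[1,t]|$ for every $t$.
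\item $\sum_{d\in D}2^{-d}=\sum_{i\in I}\varepsilon_i$, where each
$\varepsilon_i$ is zero or a power of two that is at most $2^{-i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume claim~1. The $j$th element $i$ of $I$ precedes the $j$th element $d$ of
$D$, and we let $\varepsilon_i=2^{-d}$. The remaining $\varepsilon_i$ are zero.

Assume claim~2, fix $t$, and put $a=|I\cap[1,t]|$,
$\alpha=2^t\sum_{i\le t}\varepsilon_i$ and $\beta=2^t\sum_{i>t}\varepsilon_i$.
Then $\beta<1$. Being a sum of at most $a$ powers of two, $\alpha$ has at most
$a$ ones in binary. The number $\lfloor\alpha+\beta\rfloor$ has exactly
$|D\cap[1,t]|$ ones. It equals $\lfloor\alpha\rfloor$ or
$\lfloor\alpha\rfloor+1$. In the second case $\alpha$ is not an integer, so
$\lfloor\alpha\rfloor$ has at most $a-1$ ones. In either case
$\lfloor\alpha+\beta\rfloor$ has at most $a$ ones. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:hard}.}
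Take an instance of Prop.~\ref{prop:lipton}. We use variables $v$, $x_t$ for each
transition $t$, and $y_c$ for each counter $c$. First require
\[
\bullet\rhd v,\qquad v\ne\circ,\qquad\bigoplus_tx_t=\bar v,\qquad
x_t\bowtie\lt=x_t\sqcap(\bar v\bowtie\lt)\quad\text{for all }t.
\]
The first two conditions say that $v$ is unary, of depth $n$ say. Then $\bar v$
has one leaf at each depth $1,\dots,n$. The last condition says that every leaf
of $x_t$ is a leaf of $\bar v$. To see this, note that a leaf of $x_t$ strictly
below a leaf of $\bar v$ lies entirely inside or entirely outside
$\bar v\bowtie\lt$, whereas $x_t\bowtie\lt$ contains exactly half of it. So the
solutions encode exactly the words $t_1\dots t_n$ of transitions, with
$\mu(x_t)=\sum_{i:t_i=t}2^{-i}$.

Next, for each control state $p$, require
\[
2\sum_{t\text{ leaves }p}\mu(x_t)+\mathbf 1_{p=p_{\mathrm{fin}}}\,\mu(v)
=\mathbf 1_{p=p_{\mathrm{in}}}+\sum_{t\text{ enters }p}\mu(x_t).
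\]
Each side is a sum of distinct powers among $2^0,\dots,2^{-n}$. Comparing digits,
these equations say that $t_1\dots t_n$ is a path from $p_{\mathrm{in}}$ to
$p_{\mathrm{fin}}$. Finally, for each counter $c$, require
\[
\Bigl(\bigsqcup_{t\text{ increments }c}x_t\Bigr)\rhd y_c,\qquad
\mu(y_c)=\sum_{t\text{ decrements }c}\mu(x_t).
\]
By Lemma~\ref{lm:counter}, such a $y_c$ exists iff $c$ never becomes negative.
The formula has polynomial size, and it is satisfiable iff $p_{\mathrm{fin}}$ is
reachable.

For the value problem, use the control states together with new states
$\mathsf{inc}_c$, $\mathsf{dec}_c$ and $o$. A transition from $p$ to $p'$ that
increments or decrements $c$ becomes $p\to\mathsf{inc}_c\,p'$ or
$p\to\mathsf{dec}_c\,p'$. Add the rules $\mathsf{inc}_c\to\mathsf{inc}_c\,o$. Add
leaf rules of weights $e_c$ and $0$ for $\mathsf{inc}_c$, of weight $-e_c$ for
$\mathsf{dec}_c$, and of weight $0$ for $o$ and $p_{\mathrm{fin}}$. By
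Lemma~\ref{lm:counter}, some tree with root state $p_{\mathrm{in}}$ has value $0$
iff $p_{\mathrm{fin}}$ is reachable. \qed

\medskip
The same construction explains why automata on binary expansions do not suffice
for Theorem~\ref{thm:main}. Consider the definable set of pairs $x\rhd y$ in
which $x$ consists of leaves of the complement of a unary share. Among numbers
with disjoint sets of binary digits, the pairs $(\mu(x),\mu(y))$ are those that
satisfy Lemma~\ref{lm:counter}.1, and that condition is not regular.

\subsection{Values under universal quantifiers}\label{sub:undec}

\begin{theorem}\label{thm:undec}
Satisfiability is undecidable for formulae
$\forall a\forall b.\ \mu(a)=\mu(b)\to\Phi(\bar x,a,b)$, where $\Phi$ is a
first-order $\C$-formula and $\bar x$ is a tuple of free variables.
\end{theorem}

On unary shares, equal value means equal depth. The proof adapts the classical
grid argument for monadic logic on the tree with an equal-level predicate
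(see~\cite{lauchli}).

\begin{proof}
Given Wang tiles that include a blank tile, it is undecidable whether the plane
has a valid tiling with a finite, nonzero number of non-blank
tiles~\cite{kari}. Represent the cell $(i,j)\in\Nat^2$ by the unary share
$1^i01^j0$. By Prop.~\ref{prop:unary}, the following are definable in $\C$: the
set of cells, the cells with $i=0$ or $j=0$, the map $(i,j)\mapsto(i,j+1)$, and
the relation between two cells whose first coordinates are $i$ and $i+1$.

Use a variable $x_t$ for each non-blank tile $t$. A cell carries $t$ if it is a
leaf of $x_t$, and is blank if it is a leaf of no $x_t$. Only finitely many cells
can be non-blank. Conversely, every finite set of cells is a share, since cells
are pairwise incomparable and are never siblings. A $\C$-formula states that each
cell carries at most one tile, that some cell is non-blank, that the cells with
$i=0$ or $j=0$ are blank, and that $(i,j)$ matches $(i,j+1)$.

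Let $\Phi$ be the conjunction of this formula with the statement: if
$a=(i,j+1)$ and $b=(i+1,j')$, then the tile at $(i,j)$ matches the tile at $b$ in
the direction of the first coordinate. For such $a,b$, we have $\mu(a)=\mu(b)$
iff $j=j'$. So the formula in the theorem is satisfiable iff the tiling exists.
\qed
\end{proof}

\section{Future work and conclusion}\label{sec:conclude}

A solver for $\C$ can also support linear arithmetic on rational values, provided
that values are taken only outside the quantifiers. With a fixed finite set of
definable predicates in place of quantifiers, exponential space suffices, and it
is necessary once $\rhd$ is among them.

Some questions remain. Our lower bound for formulae uses $\rhd$, and we do not
know the exact complexity of the existential theory with values and no extra
predicate. For a fixed number of weight coordinates we have shown that the value
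problem is in $\mathsf{PSPACE}$, without a matching lower bound. Finally, the
proof of Lemma~\ref{lm:exit} uses that all nodes at one depth weigh the same. We
do not know whether Theorem~\ref{thm:main} survives when the two halves of a
share have unequal values.

\end{document}
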